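\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\ciid}{C_{\mathrm{iid}}}
\newcommand{\xl}{x_{\mathsf L}}
\newcommand{\xh}{x_{\mathsf H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Sp}{\mathcal{S}'}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Capacity Theorem\\
for Channelrhodopsin and Other Receptors\\
with One Sensitive State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal transduction receptor can be modeled as a discrete-time,
finite-state Markov chain whose state is the channel output, and whose
transition rates are either constant or proportional to the input. Eckford
and Thomas showed that, when at most one transition depends on the input,
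the Shannon capacity is attained by IID inputs on the lowest and highest
levels. Their argument rests on the theory of feedback capacity. We give a
short, self-contained proof. It uses the mean time needed to reach the
sensitive state, which the input cannot affect. The first-step equation for
this time gives one telescoping sum, and the sum yields both the upper and
the lower bound on capacity. An appendix treats receptors that can become
trapped, so the theorem needs neither irreducibility nor aperiodicity. For
irreducible receptors we also give brief proofs of Eckford and Thomas's two
formulas for the IID information rate. Channelrhodopsin-2 (ChR2) serves as
an example.
\end{abstract}

\section{Introduction}

A cell senses light or chemicals through receptor proteins, which move at
random among a few conformations at rates that depend on the stimulus. In
some receptors only one conformation responds. Channelrhodopsin-2 (ChR2),
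for instance, opens when it absorbs light, and must then close and recover
before it can respond again \cite{nagel}.

Eckford and Thomas \cite{ET} treated such receptors as communication
channels whose output is the receptor state. They computed the information
rate under independent, identically distributed (IID) inputs, and its limit
for small time steps. Their capacity theorem \cite[Thm.~3]{ET} says that,
if at most one transition between distinct states depends on the input,
then a two-level IID input achieves the Shannon capacity. The proof is a
sketch that refers to their analysis of the two-state receptor \cite{TE}.
That analysis adds feedback, reduces to inputs depending only on the last
output, and invokes the results of Chen and Berger \cite{CB} to show that a
stationary input is optimal. It assumes a positive binding probability at
the lowest input level, which ChR2 does not have in the dark.

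Later work offers two other routes. Shemuel, Sabag and Permuter \cite{SSP}
established the Chen--Berger feedback capacity formula for all connected
channels. The equality of capacity and IID capacity for irreducible
receptors follows quickly from it, but the reduction to stationary
distributions is then contained in the cited formula. Alternatively, the
duality bound of Huleihel \emph{et al.}\ \cite{HSAP} gives a converse once
one supplies a test distribution on the outputs and solves a Bellman
equation; a matching lower bound is proved separately. Varshney
\cite{Varshney} derives this bound by telescoping a potential, gives a
hitting-time representation of the potential, and applies the method to
refractory channels.

This paper proves the capacity theorem directly (Theorem~\ref{thm:cap}).
When the sensitive state is reachable from every state, the whole argument
is the identity
\[
 I(X_i;Y_i\mid Y_{i-1})=w_i\,R(p_i).
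\]
Here $p_i$ is the input distribution seen in the sensitive state at time
$i$, $R$ is a fixed function, and the weights $w_i\ge0$ telescope to
$n+O(1)$ over a block of length $n$, \emph{for every input process}. No
input can therefore exceed the rate $\max R$, and an IID input attains it.
The proof needs no feedback capacity formula, stationary distribution,
ergodic theorem or test distribution.

The ingredients are classical. Telescoping a potential is the verification
argument of average-reward dynamic programming \cite{Puterman}, as used in
\cite{HSAP,Varshney}. The quantity $\max R$ is a capacity per unit cost
\cite{Verdu}, and its two-state form is \cite[eq.~(47)]{TE}. The concavity
step that reduces the input to two levels is that of \cite[Thm.~1]{TE}. Our
contribution is the observation that the mean hitting time gives the exact
identity above, so that nothing remains to be solved or matched.

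Section~II describes the model. Section~III contains the proofs and the
ChR2 calculation, and Section~IV discusses the scope of the argument.

\section{Model}

\subsection{Transition rates}

We use the model of \cite{ET}. The receptor has a finite state set
$\mathcal Y$. The input takes values in a finite set
$\mathcal X\subset[0,\infty)$, with least element $\xl$ and greatest
element $\xh>\xl$. Under input $x$ the rate matrix is $Q(x)$, and its rows
sum to zero. For $y\ne z$, the entry $Q_{yz}(x)$ is either a constant
$q_{yz}\ge0$, or $q_{yz}x$ with $q_{yz}>0$. Transitions of the second kind
are \emph{sensitive}, and $\Sp$ denotes the set of them.

The transition graph has an edge $y\to z$ when $q_{yz}>0$. Reachability
refers to this graph, and the receptor is \emph{irreducible} if every state
is reachable from every other.

\begin{example}[ChR2]\label{ex:model}
The states are closed (1), open (2) and desensitized (3), with
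\[
 Q(x)=\begin{bmatrix}
 -q_{12}x&q_{12}x&0\\
 0&-q_{23}&q_{23}\\
 q_{31}&0&-q_{31}
 \end{bmatrix}.
\]
Thus $\Sp=\{(1,2)\}$. The values used in \cite{ET} are $\xl=0$, $\xh=1$
and $(q_{12},q_{23},q_{31})=(5000,50,17)\ \mathrm{s}^{-1}$.
\hfill$\triangle$
\end{example}

\subsection{Discrete time}

Fix a time step $\Delta t>0$ for which
\begin{equation}\label{eq:P}
 P_x=I+\Delta t\,Q(x)
\end{equation}
is a stochastic matrix for every $x\in\mathcal X$. The matrix $P_x$ is
affine in $x$, so it is stochastic throughout $[\xl,\xh]$. Averaging it
over an input distribution $p$ gives $P_{\bar x}$, where
$\bar x=\bar x(p)=\sum_x p(x)x$.

\section{The receptor as a communication system}

We begin with the definitions and a chain-rule bound
(Lemma~\ref{lem:chain}). We then obtain the IID information rate
(Theorem~\ref{thm:iid}), its limit (Theorem~\ref{thm:limit}), and the
capacity (Theorem~\ref{thm:cap}), numbered as in \cite{ET}. The proof of
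Theorem~\ref{thm:cap} does not use the other two theorems, and the reader
may go directly from Section~\ref{sec:channel} to Section~\ref{sec:cap}.
Logarithms are natural.

\subsection{Input, output, and mutual information}\label{sec:channel}

The input is $\X=(X_1,\dots,X_n)$, and the output is the state sequence
$\Y=(Y_1,\dots,Y_n)$, with
\begin{equation}\label{eq:channel}
 p(\mathbf y\mid\mathbf x)
 =p(y_1\mid x_1)\prod_{i=2}^n P_{x_i}(y_{i-1},y_i).
\end{equation}
The first output results from one step out of an unobserved state $Y_0$,
which has an arbitrary fixed distribution and is independent of
$\X$.\footnote{Only the Appendix uses this description of
$p(y_1\mid x_1)$. Elsewhere that factor may be arbitrary, and may even
depend on the input distribution, as it does if the receptor starts in
steady state.}

Let $C(n)$ be the supremum of $I(\X;\Y)$ over all input distributions, and
$\ciid(n)$ the supremum over IID ones. As in \cite{ET,TE}, the Shannon
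capacity and the IID capacity are
\begin{equation}\label{eq:defC}
 C=\lim_{n\to\infty}\frac{C(n)}n,\qquad
 \ciid=\lim_{n\to\infty}\frac{\ciid(n)}n.
\end{equation}
For an IID input with marginal $p$, write
$\mathcal I(p)=\lim_n I(\X;\Y)/n$. The existence of each limit is proved
along with the statement in which it appears.

Let $h_y(x)$ be the entropy of the row $P_x(y,\cdot)$. The mutual
information carried by one step from state $y$, under input distribution
$p$, is
\begin{equation}\label{eq:g}
 g_y(p)=h_y(\bar x(p))-\sum_x p(x)h_y(x).
\end{equation}
This function is continuous and nonnegative. It vanishes if $p$ is a point
mass, or if no sensitive transition leaves $y$.

\begin{lemma}\label{lem:chain}
For any input, let $p_{i,y}$ be the distribution of $X_i$ given
$Y_{i-1}=y$ (or that of $X_i$, if this event has probability zero). Then
\begin{multline}\label{eq:chain}
 I(\X;\Y)\le I(X_1;Y_1)\\
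 +\sum_{i=2}^n\sum_y\Pr(Y_{i-1}=y)\,g_y(p_{i,y}).
\end{multline}
For an IID input with marginal $p$, equality holds and every $p_{i,y}$
equals $p$.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:channel}) and the chain rule,
\begin{align*}
 H(\Y)&\le H(Y_1)+\sum_{i=2}^nH(Y_i\mid Y_{i-1}),\\
 H(\Y\mid\X)&=H(Y_1\mid X_1)+\sum_{i=2}^nH(Y_i\mid X_i,Y_{i-1}).
\end{align*}
Subtracting gives (\ref{eq:chain}), whose inner sum is
$I(X_i;Y_i\mid Y_{i-1})$. For an IID input, $X_i$ is independent of
$(Y_1,\dots,Y_{i-1})$. Hence $p_{i,y}=p$, and $\Y$ is a Markov chain with
matrix $P_{\bar x}$, so the first line is an equality.
\end{IEEEproof}

\subsection{Information rate under IID inputs}

Consider an irreducible receptor and an input distribution $p$. Let $\pi$
be a probability vector with $\pi Q(\bar x)=0$, or equivalently
$\pi P_{\bar x}=\pi$. If $\bar x>0$, then $\pi$ is unique and does not
depend on $\Delta t$. If $\bar x=0$, then $p$ is a point mass, every
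$g_y(p)$ is zero, and the choice of $\pi$ will not matter.

With $\phi(t)=t\log t$ and $\phi(0)=0$, put
\begin{equation}\label{eq:G}
 G_{yz}=\sum_x p(x)\phi\big(P_x(y,z)\big)-\phi\big(P_{\bar x}(y,z)\big).
\end{equation}
Then $g_y(p)=\sum_zG_{yz}$, and $G_{yz}=0$ unless $P_x(y,z)$ depends on
$x$.

\begin{theorem}\label{thm:iid}
For an irreducible receptor,
\begin{equation}\label{eq:iid}
 \mathcal I(p)=\sum_y\pi_yg_y(p)=\sum_{y,z}\pi_yG_{yz},
\end{equation}
and $\ciid=\max_p\mathcal I(p)$.
\end{theorem}

\begin{IEEEproof}
At length $n$, use an IID input with marginal $p^{(n)}$, where
$p^{(n)}\to p$. Let $\mu_n$ be the average of the distributions of
$Y_1,\dots,Y_{n-1}$. By telescoping,
$\mu_nP_{\bar x(p^{(n)})}-\mu_n=O(1/n)$, so every limit point of $\mu_n$ is
stationary for $P_{\bar x(p)}$. Lemma~\ref{lem:chain} gives
\[
 \frac{I(\X;\Y)}n=\sum_y\mu_n(y)g_y(p^{(n)})+O(1/n),
\]
which therefore tends to $\sum_y\pi_yg_y(p)$. Taking $p^{(n)}=p$ proves
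(\ref{eq:iid}).

Now let $p^{(n)}$ attain $\ciid(n)$ to within one nat. Pass to a
subsequence on which $\ciid(n)/n$ tends to its upper limit and $p^{(n)}$
tends to some $p^*$. The upper limit is then $\mathcal I(p^*)$, while the
lower limit is at least $\mathcal I(p)$ for every $p$.
\end{IEEEproof}

\subsection{The limit of small time steps}

For $\bar x>0$, define the flux through the sensitive transitions and the
size-biased input distribution by
\[
 J=\sum_{(y,z)\in\Sp}\pi_yq_{yz}\bar x,\qquad
 \nu(x)=\frac{p(x)x}{\bar x}.
\]

\begin{theorem}\label{thm:limit}
For an irreducible receptor and an IID input with $\bar x>0$,
\[
 \lim_{\Delta t\to0}\frac{\mathcal I(p)}{\Delta t}=J\,D(\nu\,\|\,p),
\]
where $D$ denotes relative entropy.
\end{theorem}

\begin{IEEEproof}
Any part of $\phi(P_x(y,z))$ that is affine in $x$ cancels in (\ref{eq:G}).
For $(y,z)\in\Sp$, put $c=q_{yz}\Delta t$. Since
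$\phi(cx)=c\phi(x)+x\phi(c)$,
\[
 G_{yz}=c\Big(\sum_xp(x)\phi(x)-\phi(\bar x)\Big)
 =c\,\bar x\,D(\nu\,\|\,p).
\]
On the diagonal,
$\phi(1+\Delta t\,Q_{yy}(x))=\Delta t\,Q_{yy}(x)+O(\Delta t^2)$, so
$G_{yy}=O(\Delta t^2)$. All other $G_{yz}$ vanish. Substituting in
(\ref{eq:iid}) gives the result.
\end{IEEEproof}

\subsection{Shannon capacity with one sensitive state}\label{sec:cap}

Suppose that all sensitive transitions leave the same state $a$, so that
only row $a$ of $P_x$ depends on $x$. We say that the receptor
\emph{recovers} if $a$ is reachable from every state. Every irreducible
receptor of this kind recovers.

For a receptor that recovers, let $d(y)$ be the mean number of steps needed
to reach $a$ from $y$, with $d(a)=0$. It is finite because $\mathcal Y$ is
finite. \emph{It does not depend on the input}, because row $a$ is not used
before $a$ is reached. Put
\begin{equation}\label{eq:R}
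 \tau(x)=1+\sum_zP_x(a,z)d(z),\quad
 R(p)=\frac{g_a(p)}{\tau(\bar x(p))}.
\end{equation}
The function $\tau$ is affine and at least $1$. Thus $R$ is continuous, and
has a maximum $R^*\ge0$.

\begin{theorem}\label{thm:cap}
Suppose that all sensitive transitions leave the same state, as is the case
whenever $|\Sp|\le1$. Then
\begin{enumerate}
 \item $\ciid$ is attained by an IID input supported on $\{\xl,\xh\}$; and
 \item $C=\ciid$.
\end{enumerate}
If the receptor recovers, the common value is $R^*$.
\end{theorem}

\begin{IEEEproof}
Assume that the receptor recovers; the remaining case is in the Appendix.
For all $x$ and $y$,
\begin{equation}\label{eq:step}
 1+\sum_zP_x(y,z)d(z)-d(y)=\ind\{y=a\}\,\tau(x).
\end{equation}
For $y\ne a$ this follows by conditioning on the first step, and for $y=a$
it is the definition of $\tau$.

Take any input, and write $p_i=p_{i,a}$. Averaging (\ref{eq:step}) over
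$(x,y)=(X_i,Y_{i-1})$ gives
\begin{align}
 w_i&:=1+E\,d(Y_i)-E\,d(Y_{i-1})\label{eq:w1}\\
 &\phantom{:}=\Pr(Y_{i-1}=a)\,\tau(\bar x(p_i))\ \ge\ 0.\label{eq:w2}
\end{align}
Since $g_y=0$ for $y\ne a$, Lemma~\ref{lem:chain} and (\ref{eq:w2}) give
\begin{equation}\label{eq:main}
 I(\X;\Y)-I(X_1;Y_1)\le\sum_{i=2}^nw_iR(p_i)\le R^*\sum_{i=2}^nw_i.
\end{equation}
Both inequalities are equalities for an IID input whose marginal maximizes
$R$. By (\ref{eq:w1}), the last sum telescopes to
\[
 n-1+E\,d(Y_n)-E\,d(Y_1)=n+O(1),
\]
uniformly over inputs. Also $0\le I(X_1;Y_1)\le\log|\mathcal Y|$. Dividing
by $n$ shows that $C=\ciid=R^*$, and that every maximizer of $R$ attains
this rate.

For the first assertion, take a maximizer $p$. Write each level as
$x=\lambda\xl+(1-\lambda)\xh$, and move its mass to $\xl$ and $\xh$ in the
proportions $\lambda$ and $1-\lambda$. This preserves $\bar x$. It cannot
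increase $\sum_xp(x)h_a(x)$, because $h_a$ is the entropy of an affine
function of $x$ and hence concave. By (\ref{eq:g}) and (\ref{eq:R}), the
new distribution also maximizes $R$.
\end{IEEEproof}

\subsection{Physical interpretation}

Each visit to $a$ is one use of a memoryless channel, and conveys $g_a(p)$
nats. Using it with input $x$ costs, on average, $\tau(x)$ steps until the
next visit. Thus $R$ is information per visit divided by time per visit.
The weight $w_i$ charges the whole expected cost of an excursion to the
step at which it begins, and $d(Y_n)$ is the part of that cost still
outstanding when the block ends. In steady state $w_i=1$, and (\ref{eq:w2})
reduces to Kac's return-time formula $\pi_a\tau(\bar x)=1$ \cite{Kac}.

\subsection{Example}

\begin{example}[ChR2]
In Example~\ref{ex:model} we have $a=1$. Let $T=1/q_{23}+1/q_{31}$. Then
$d(2)=T/\Delta t$ and $\tau(x)=1+q_{12}Tx$. Write $\alpha=q_{12}\Delta t$
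and $s=p(\xh)$, and let $\mathscr H$ be the binary entropy function.
Theorem~\ref{thm:cap} gives
\[
 C=\max_{0\le s\le1}
 \frac{\mathscr H(\alpha s)-s\mathscr H(\alpha)}{1+q_{12}Ts}.
\]
As in the proof of Theorem~\ref{thm:limit}, the numerator is
$-\alpha\phi(s)+O(\alpha^2)$, uniformly in $s$. Hence $C/\Delta t$ tends to
$c=\max_s\{-q_{12}\phi(s)/(1+q_{12}Ts)\}$ as $\Delta t\to0$. Clearing the
denominator,
\[
 c=q_{12}\max_s\{-\phi(s)-cTs\}=q_{12}e^{-1-cT},
\]
with the maximum at $s=e^{-1-cT}$. In terms of the Lambert function,
defined for $t>0$ by $W(t)e^{W(t)}=t$,
\[
 \lim_{\Delta t\to0}\frac C{\Delta t}
 =\frac1T\,W\!\left(\frac{q_{12}T}{e}\right).
\]
This is about $46.6$ nats/s, or $67.3$ bits/s, at $s\approx0.0093$. The
numerical estimate in \cite{ET} is slightly lower, $66$ bits/s near
$s=0.01$. \hfill$\triangle$
\end{example}

\section{Discussion}

The difficulty in the capacity theorem is that an input with memory can
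influence how often the receptor is sensitive. The feedback capacity
arguments of \cite{TE,CB,SSP} handle this by reducing to a stationary
process. Equations (\ref{eq:w1})--(\ref{eq:w2}) account for that influence
exactly at each step, so no reduction is needed. They also show that
$C(n)=nC+O(1)$ for a receptor that recovers.

For such a receptor, the fact that feedback does not help is a by-product.
If each $X_i$ is a function of a message $M$ and of past outputs, the
entropy calculation in Lemma~\ref{lem:chain} holds with $M$ in place of
$\X$. Equations (\ref{eq:w1})--(\ref{eq:w2}) are unchanged, and so
$I(M;\Y)\le nR^*+O(1)$.

The argument has limits. The acetylcholine and calmodulin models of
\cite{ET} have several sensitive states, so their hitting times depend on
the input, and we make no claim about their Shannon capacity. We assume
throughout that the full state is observed, rather than only whether an ion
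channel is open. Finally, our limits as $\Delta t\to0$ are limits of
discrete-time quantities, and are not coding theorems in continuous time.

\appendix[Receptors that do not recover]

We complete the proof of Theorem~\ref{thm:cap}. Let $Z$ be the set of
states from which $a$ is unreachable; no transition leaves $Z$. Let $u(y)$
be the probability of reaching $Z$ before $a$, starting from $y$. Thus
$u(a)=0$ and $u=1$ on $Z$. Like $d$, the function $u$ does not depend on
the input, and conditioning on the first step gives
\begin{equation}\label{eq:u}
 \sum_zP_x(y,z)u(z)-u(y)=\ind\{y=a\}\,\varepsilon(x),
\end{equation}
where $\varepsilon(x)=\sum_zP_x(a,z)u(z)$ is affine and nonnegative on
$[\xl,\xh]$.

\emph{Case 1: $\varepsilon$ is not identically zero.} Averaging
(\ref{eq:u}) and telescoping, we have for every input
\[
 \sum_{i=2}^n\Pr(Y_{i-1}=a)\,\varepsilon(\bar x(p_i))\le1.
\]
If $\varepsilon(\bar x(p))=0$, then $\bar x(p)$ is an endpoint of
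$[\xl,\xh]$, so $p$ is a point mass and $g_a(p)=0$. For $\eta>0$, it
follows that $\varepsilon(\bar x(p))$ is bounded away from zero on the
compact set $\{p:g_a(p)\ge\eta\}$. Hence there is a constant $K\ge0$ with
$g_a(p)\le\eta+K\varepsilon(\bar x(p))$ for all $p$. Lemma~\ref{lem:chain}
now gives $C(n)\le\log|\mathcal Y|+n\eta+K$. Since $\eta$ is arbitrary,
$C=\ciid=0$, and every input attains this rate.

\emph{Case 2: $\varepsilon$ is identically zero.} By (\ref{eq:u}), the mean
of $u$ is conserved under every input sequence. As $u(a)=0$, a receptor
that has visited $a$ almost surely never enters $Z$. So $Z$ is entered only
along paths that do not use row $a$, and $\Pr(Y_i\notin Z)$ does not depend
on the input. This probability decreases to a limit $\rho$.

Redefine $d(y)$ as the mean number of steps needed to reach $Z\cup\{a\}$.
This set is reachable from every state, so $d$ is finite, and again it does
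not depend on the input. Define $\tau$, $R$ and $R^*$ as before. Then
(\ref{eq:step}) holds with its leading $1$ replaced by
$\ind\{y\notin Z\}$. Consequently (\ref{eq:w2}) and (\ref{eq:main}), with
the same equality case, hold for
\[
 w_i=\Pr(Y_{i-1}\notin Z)+E\,d(Y_i)-E\,d(Y_{i-1}).
\]
These weights sum to $n\rho+o(n)$, uniformly over inputs. Thus
$C=\ciid=\rho R^*$, and every maximizer of $R$ attains this rate. The
reduction to $\{\xl,\xh\}$ is unchanged. \hfill$\blacksquare$

\end{document}
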